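\documentclass[journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}

\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}[1]{\mathbb E\big[#1\big]}
\newcommand{\Ham}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\mt}{^{\top}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}

\begin{document}

\title{A note on stochastic critic convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reinforcement learning agent is only as reliable as its critic, so bounds on the critic weight error are a basic part of its analysis.
Osinenko, Yaremenko and Osokin stated such a bound, in mean square, for a critic trained on an experience replay in an environment driven by Brownian motion.
Their proof uses a stopping time, two limit theorems and a growth estimate for the Hamiltonian and its approximation error.
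In this note, we prove the bound without any of these.
The value function and its approximation error cancel in the perturbation term, and the normalization of the loss leaves only the stage cost to be estimated.
It then suffices to complete a square along each trajectory and to average.
The decay rate is preserved, and the growth assumptions on the drift, the diffusion, the value function and the approximation error turn out to be unnecessary.
An explicit ultimate bound comes as a by-product.
\end{abstract}

\section{Introduction}

\subsection{Brief overview of the setting}

In continuous-time reinforcement learning, a critic is trained to satisfy the Hamilton-Jacobi-Bellman equation approximately along the observed trajectory.
We follow the setup and notation of \cite[Section IV]{Osinenko2021}.
The environment runs under a behavior policy $\mu$ according to
\begin{equation}
\label{eqn:sys}
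\diff X_t = f(X_t,U_t)\diff t + \sigma(X_t,U_t)\diff B_t, \quad U_t=\mu(X_t),
\end{equation}
with $B$ a Brownian motion.
A stage cost $\rho$ and a discount rate $\gamma$ determine the value function $V$, which is the least expected discounted cost, and the Hamiltonian of a smooth function $h$:
\begin{equation}
\label{eqn:ham}
\Ham(x,u|h) := \nabla h\mt f + \tfrac12 \tr(\sigma\mt \nabla^2 h\, \sigma) - \gamma h + \rho .
\end{equation}
The critic is a linear combination $\hat V_\theta=\theta\mt\varphi$ of smooth features $\varphi_i$.
One fixes \textit{ideal} weights $\theta^*$ and calls $\delta:=V-\hat V_{\theta^*}$ the approximation error.
The question is how far the learned weights can be from $\theta^*$ once $\mu$ keeps the state bounded in a moment sense.

\subsection{Brief overview of critic convergence results}

For deterministic environments, Vamvoudakis and Lewis \cite{Vamvoudakis2010} showed that normalized gradient descent drives the critic weight error to a residual set under persistence of excitation.
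The reuse of recorded data, known in adaptive control as concurrent learning \cite{Chowdhary2010}, was applied to critics in \cite{Modares2014,Vamvoudakis2016}.

Osinenko et al.\ \cite{Osinenko2021} re-examined the scheme of \cite{Vamvoudakis2016} and carried its critic over to the environment \eqref{eqn:sys}.
Their Theorem~1 is the subject of this note, and we know of no earlier proof of it other than theirs.
The subsequent work \cite{Yaremenko2022} treats a different problem, closed-loop stability under bounded noise.

Our tools are classical.
Bounding a modeling error by normalization and absorbing it by completing a square are standard in robust adaptive control \cite{Ioannou1996}, and the resulting inequality is of the input-to-state stability type (see, e.\,g., \cite{Sontag2021}).
The integrating factor and the exchange of expectation and time integral also appear in \cite{Osinenko2021}.
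What we add is the observation that these tools alone prove the stochastic theorem, with no estimate on $f$, $\sigma$, $V$ or $\delta$.

\subsection{Critic design}
\label{sec:design}

Let $w(x,u)$ be the \textit{data vector} with entries $\Ham(x,u|\varphi_i)-\rho(x,u)$.
Since $\Ham-\rho$ is linear in $h$,
\begin{equation}
\label{eqn:affine}
\Ham(x,u|\hat V_\theta)=\theta\mt w(x,u)+\rho(x,u).
\end{equation}
The Hamiltonian approximation error and the \textit{perturbation} are, respectively,
\begin{align}
\label{eqn:deltaH}
\delta_\Ham(x,u)&:=\Ham(x,u|V)-\Ham(x,u|\hat V_{\theta^*}),\\
\label{eqn:Z}
Z(x,u)&:=\Ham(x,u|V)-\delta_\Ham(x,u).
\end{align}

At time $t$, the \textit{experience replay} holds samples taken at times $t_1,\dots,t_M\in[0,t]$, which may depend on $t$.
We write $W_k,Z_k,\rho_k$ for the values of $w,Z,\rho$ at $(X_{t_k},U_{t_k})$.
The critic loss and the excitation matrix are
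\[
J_c(\theta):=\frac12\sum_{k=1}^M\frac{(\theta\mt W_k+\rho_k)^2}{(1+\nrm{W_k}^2)^2},
\quad
\mathcal E_t:=\sum_{k=1}^M\frac{W_kW_k\mt}{(1+\nrm{W_k}^2)^2}.
\]
Under the descent $\dot\Theta_t=-\frac\alpha2\nabla J_c(\Theta_t)$ with $\alpha>0$, the weight error $\tilde\Theta_t:=\Theta_t-\theta^*$ obeys
\begin{equation}
\label{eqn:learning}
\frac{\diff}{\diff t}\nrm{\tilde\Theta_t}^2
=-\alpha\bigg(\tilde\Theta_t\mt\mathcal E_t\tilde\Theta_t
+\sum_{k=1}^M\frac{\tilde\Theta_t\mt W_kZ_k}{(1+\nrm{W_k}^2)^2}\bigg).
\end{equation}
This is equation (32) of \cite{Osinenko2021}, for which the theorem there is stated.\footnote{In \cite{Osinenko2021}, the descent itself is written with gain $\alpha$, which gives \eqref{eqn:learning} with $2\alpha$ in place of $\alpha$. Theorem~\ref{thm:main} covers this reading too, with the same $D$ and a faster decay.}
It contains no $\diff B_t$ term.
A solution thus has, almost surely, locally absolutely continuous paths that satisfy it for almost every $t$.

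All functions are taken to be measurable.
The initial error $\tilde\theta(0)$ and the replay times are deterministic.
This is implicit in \cite{Osinenko2021}, where the former appears outside the expectation and the moment bound on the state is applied at the latter.
Random replay times are commented on after the proof.

\section{Issue with the perturbation estimate}
\label{sec:issue}

Theorem~1 of \cite{Osinenko2021} has five assumptions:
\begin{enumerate}[(a)]
\item $f$ and $\sigma$ grow at most linearly along $\mu$, and $\mu,f,\sigma$ vanish at the origin;
\item $\delta$ grows at most quadratically and vanishes at the origin;
\item $\rho$ (along $\mu$) and $V$ grow at most quadratically;
\item $\mathcal E_t\succeq\eps I$ almost surely for each $t\ge0$, with some $\eps>0$;
\item $\E{\nrm{X_t}^4}\le\bar X^2$ for each $t\ge0$, with some $\bar X>0$.
\end{enumerate}
It asserts that there is a constant $D$ such that, for all $t\ge0$,
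\begin{equation}
\label{eqn:bound}
\E{\nrm{\tilde\Theta_t}^2}\le e^{-\alpha\eps t}\nrm{\tilde\theta(0)}^2
+D\sup_{\tau\le t}\sqrt{\E{\nrm{\tilde\Theta_\tau}^2}}.
\end{equation}

The original proof stops the state at the exit from a ball and then removes the stopping by Fatou's lemma and dominated convergence.
Next, it infers from (a)--(c) that
\begin{equation}
\label{eqn:growth}
\abs{Z(x,\mu(x))}\le C\nrm{x}^2,
\end{equation}
and it ends with $D=MC\bar X/2$.
However, the two terms in \eqref{eqn:Z} involve derivatives of $V$ and $\delta$, on which (b) and (c) place no restriction.
A short proof therefore cannot take \eqref{eqn:growth} for granted.
The example below confirms this and also explains why our $D$ differs from the original one.
It is not used in the proof.

\subsection{A counterexample}

Take a scalar environment with $f=-bx$, $b\ge0$, and $\sigma=0$.
Let $\mu=0$, $\gamma=1$ and $\rho=(1+2b)x^2+u^2$.
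Then $V=x^2$, $\Ham(x,0|V)=0$ and
\[
Z(x,0)=bx\delta'(x)+\delta(x).
\]

First, let $b=1$, $\varphi=x^2(1-\sin x)$ and $\theta^*=1$, so that $\delta=x^2\sin x$.
Start at $X_0=\pi$ and keep the initial sample in the replay.
As $w(\pi,0)=-\pi^3-3\pi^2\ne0$, all of (a)--(e) hold.
Yet $Z(x,0)=3x^2\sin x+x^3\cos x$ violates \eqref{eqn:growth}.

Second, let $b=0$, $X_t\equiv1$, $M=1$, $\varphi=sx^2$ and $\theta^*=1/(2s)$ with $s>0$.
Now (a)--(e) and \eqref{eqn:growth} hold with $C=1/2$, $\bar X=1$ and $\eps=s^2/(1+s^2)^2$.
The weight $\Theta_t\equiv1/s$ has zero loss and is thus stationary, with $\tilde\Theta_t\equiv1/(2s)$.
Letting $t\to\infty$ in \eqref{eqn:bound} forces $D\ge1/(2s)$.
Since $s$ is arbitrary, no function of $M,C,\bar X$ alone can serve as $D$.

The statement \eqref{eqn:bound} itself is nevertheless correct, as we show next.

\section{New proof of stochastic critic convergence}
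\label{sec:proof}

Of (a)--(c), we retain only the growth of the stage cost.
The following theorem thus contains \cite[Theorem~1]{Osinenko2021}.

\begin{thm}
\label{thm:main}
Let the weight error satisfy \eqref{eqn:learning}.
Suppose that, for some $c,\eps,\bar X>0$,
\begin{enumerate}[(i)]
\item $\abs{\rho(x,\mu(x))}\le c(1+\nrm{x}^2)$ for all $x$;
\item $\mathcal E_t\succeq\eps I$ almost surely for each $t\ge0$;
\item $\E{\nrm{X_t}^4}\le\bar X^2$ for each $t\ge0$.
\end{enumerate}
Then \eqref{eqn:bound} holds for all $t\ge0$ with
\begin{equation}
\label{eqn:D}
D:=\sqrt{\frac M\eps\Big(\nrm{\theta^*}^2+2c^2(1+\bar X^2)\Big)}.
\end{equation}
\end{thm}

\begin{IEEEproof}
At time $\tau$, put $Y_\tau:=\nrm{\tilde\Theta_\tau}^2$ and
\[
a_k:=\frac{\tilde\Theta_\tau\mt W_k}{1+\nrm{W_k}^2},\;\;
z_k:=\frac{Z_k}{1+\nrm{W_k}^2},\;\;
Q_\tau:=\frac1\eps\sum_{k=1}^M z_k^2 .
\]
By \eqref{eqn:affine}--\eqref{eqn:Z}, $Z_k={\theta^*}\mt W_k+\rho_k$, which is the scalar product of $(\theta^*,\rho_k)$ and $(W_k,1)$.
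Hence $z_k^2\le\nrm{\theta^*}^2+\rho_k^2$.
By (i) and (iii), $\E{\rho_k^2}\le2c^2(1+\bar X^2)$, and so
\begin{equation}
\label{eqn:Q}
\E{Q_\tau}\le D^2\quad\text{for all }\tau\ge0 .
\end{equation}

Equation \eqref{eqn:learning} says that $\dot Y_\tau=-\alpha\sum_k(a_k^2+a_kz_k)$, and (ii) gives $\sum_ka_k^2\ge\eps Y_\tau$.
For $0<\lambda<1$, we have $-a_kz_k\le\lambda a_k^2+z_k^2/(4\lambda)$, because $(2\lambda a_k+z_k)^2\ge0$.
Therefore,\footnote{Almost surely, for almost every $\tau$. By Fubini's theorem, (ii) holds in this sense as well.}
\begin{equation}
\label{eqn:key}
\dot Y_\tau+\alpha\eps Y_\tau\le\alpha\eps\Big(\lambda Y_\tau+\frac{Q_\tau}{4\lambda}\Big).
\end{equation}

Fix $t$ and let $S$ be the supremum in \eqref{eqn:bound}.
The claim is immediate if $S=\infty$, and also if $S\le D$, since then $\E{Y_t}\le S^2\le DS$.
Otherwise, take $\lambda:=D/(2S)$, multiply \eqref{eqn:key} by $e^{-\alpha\eps(t-\tau)}$ and integrate:
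\[
Y_t\le e^{-\alpha\eps t}Y_0+\int_0^t\alpha\eps e^{-\alpha\eps(t-\tau)}\Big(\lambda Y_\tau+\frac{Q_\tau}{4\lambda}\Big)\diff\tau .
\]
The expression in large parentheses is nonnegative, and its mean is at most $\lambda S^2+D^2/(4\lambda)=DS$.
The kernel in front of it has integral at most $1$.
Taking expectations, by Tonelli's theorem, yields $\E{Y_t}\le e^{-\alpha\eps t}Y_0+DS$.
\end{IEEEproof}

An ultimate bound can be read off \eqref{eqn:key} as well.
For $\lambda=1/2$, it becomes $\dot Y_\tau\le\frac{\alpha\eps}{2}(Q_\tau-Y_\tau)$.
Integrating with the factor $e^{\alpha\eps\tau/2}$ and averaging as above, we get
\begin{equation}
\label{eqn:ultimate}
\E{\nrm{\tilde\Theta_t}^2}\le e^{-\alpha\eps t/2}\nrm{\tilde\theta(0)}^2+\big(1-e^{-\alpha\eps t/2}\big)D^2 .
\end{equation}
So the supremum in \eqref{eqn:bound} never exceeds $\max\{\nrm{\tilde\theta(0)},D\}$, and $\limsup_{t\to\infty}\E{\nrm{\tilde\Theta_t}^2}\le D^2$.
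The constant $D$ depends on neither the initial error nor the learning rate.

Finally, conditions (i) and (iii) were used only to obtain \eqref{eqn:Q}, and any $D>0$ satisfying \eqref{eqn:Q} may replace \eqref{eqn:D}.
In particular, the replay times may be random, provided that the stored states satisfy $\E{\nrm{X_{t_k}}^4}\le\bar X^2$.
If \eqref{eqn:growth} happens to be available with some $C>0$, one may take $D=C\bar X\sqrt{M/\eps}$, which tends to zero with $C$.
In the second example of Section~\ref{sec:issue}, $Q_\tau\equiv1/(2s)^2$, so \eqref{eqn:Q} admits $D=1/(2s)$, the least constant possible there.

\section{Conclusion}

The mean-square critic bound of \cite{Osinenko2021} follows from a deterministic inequality that holds along almost every trajectory.
Apart from excitation, the environment enters only through the second moment of the replayed stage costs.
This is why neither localization nor growth estimates for the value function are needed.
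Finding a policy that provides the excitation and the moment bound is a separate problem, which this note does not address.

\begin{thebibliography}{9}

\bibitem{Osinenko2021}
P.~Osinenko, G.~Yaremenko, and I.~Osokin, ``A note on stabilizing reinforcement learning,'' arXiv:2111.12316, 2021.

\bibitem{Vamvoudakis2010}
K.~G. Vamvoudakis and F.~L. Lewis, ``Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem,'' \emph{Automatica}, vol.~46, no.~5, pp.~878--888, 2010.

\bibitem{Chowdhary2010}
G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{49th IEEE Conference on Decision and Control}, 2010, pp.~3674--3679.

\bibitem{Modares2014}
H.~Modares, F.~L. Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems,'' \emph{Automatica}, vol.~50, no.~1, pp.~193--202, 2014.

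\bibitem{Vamvoudakis2016}
K.~G. Vamvoudakis, M.~F. Miranda, and J.~P. Hespanha, ``Asymptotically stable adaptive-optimal control algorithm with saturating actuators and relaxed persistence of excitation,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, vol.~27, no.~11, pp.~2386--2398, 2016.

\bibitem{Yaremenko2022}
G.~Yaremenko, G.~Malaniya, and P.~Osinenko, ``A framework for online, stabilizing reinforcement learning,'' arXiv:2207.08730, 2022.

\bibitem{Ioannou1996}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{Sontag2021}
E.~D. Sontag, ``Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning,'' arXiv:2108.02632, 2021.

\end{thebibliography}

\end{document}
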